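\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Eb}{\bar{\mathcal{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\real}{\pi_{\rm real}}
\newcommand{\gen}{\pi_{\rm gen}}
\newcommand{\pgen}{p_{\rm gen}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

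\title{When Diffusion ODEs Are Unstable:\\ Sharp Conditions for Inaccurate Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An image that is inverted and then regenerated by a diffusion ODE can come back visibly changed.
Zhang et al.\ (2025) attributed this to \emph{instability} of the generation mapping.
Their main theorem states that, for a bounded number of narrow modes, instability has probability tending to one as the dimension $n$ grows. They left necessary and sufficient conditions open.
We show that the theorem is false as stated, and we replace it by sharp conditions.
For modes of a common small width $w$, the instability coefficient is $\exp(\Theta(1/w^2))$ exactly when the image is substantially closer to the convex hull of the modes than to the modes themselves. Our two-sided bound has optimal leading constants.
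For unequal widths, a finite geometric test gives the exact criterion.
When the modes are centered at $m$ samples from a real distribution with independent pixels, we recover almost sure instability, raise the threshold from $\exp(O(1/w))$ to the optimal $\exp(\Theta(1/w^2))$, and allow exponentially large $m$.
With equal widths and weights, $m$ may be arbitrary: the coefficient tends to infinity in probability if and only if $w\,m^{1/n}\to0$.
\end{abstract}

\section{Introduction}

Many editing methods based on diffusion models start by computing the noise that generates a given image~\cite{ddim,nulltext}.
The Probability-Flow ODE (PF-ODE)~\cite{song} is solved from the image to the noise, and then back again.
The two exact flows are inverse to each other, but the computed reconstruction can be poor~\cite{nulltext,edict}.

Zhang et al.~\cite{zhang} proposed that the generation mapping amplifies small errors in the inverted noise.
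They measured the amplification by the geometric average $\Eb$ of the singular values of its Jacobian, and they modeled the generation distribution by $m$ small neighborhoods of training images, blurred by Gaussians of width at most $w$.
Their main result~\cite[Theorem 4.3]{zhang} asserts that, for constant $m$ and $n\to\infty$, a real image satisfies $\Eb>M$ with probability tending to one. The threshold $M$ may be any constant, and may grow up to a value $M_0=\exp(O(1/w))$.
Later work has cited this result to motivate new inversion methods~\cite{freelunch}.

In this work, we determine when this instability occurs and how large it is.
\begin{enumerate}
\item \emph{Sparsity is not sufficient.} Under all the assumptions of~\cite{zhang}, the generation mapping can contract every direction at all but an exponentially small fraction of real images (Proposition~\ref{prop:counter}).
\item \emph{Necessary and sufficient conditions.} For equal widths, $\log\Eb$ is bounded on both sides in terms of a convexity gap (Theorem~\ref{thm:gap}). For unequal widths, a test with at most $m+1$ rounds decides whether $\log\Eb$ has order $1/w^2$ (Theorem~\ref{thm:ray}). At this scale, these results answer the question in the Limitations paragraph of~\cite{zhang}.
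\item \emph{A sharp almost sure theorem.} For random training sets, we obtain the order of $\log\Eb$, its leading constant, and the training set size at which instability ends (Theorem~\ref{thm:main}).
\end{enumerate}
We also show that instability turns exponentially small noise in the latent into a constant error per pixel (Theorem~\ref{thm:error}).

\myparagraph{Mechanisms of instability.}
The Jacobian determinant equals the Gaussian density at the inverted noise divided by the generation density at the image.
Sparsity makes the denominator small. However, a real image can invert to a noise far out in the Gaussian tail, which makes the numerator small as well.
During inversion, the trajectory moves straight away from the mode that best explains it, and the two effects cancel while a single mode dominates.
\emph{Instability accumulates only while the trajectory runs along an interface between competing modes.}
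For equal widths, it avoids this exactly when the nearest point of the modes is also the nearest point of their convex hull.

\myparagraph{Main organization.}
Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:det} treats a single image and its reconstruction error, and Section~\ref{sec:prob} treats random images.
All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generation distribution and probability flow ODE}

Let $g_w$ be the density of $\mathcal N(0,w^2\mathbf I)$ on $\R^n$. The generation distribution $\gen$ has density
\begin{equation}\label{eq:model}
\pgen=\sum_{i=1}^m a_i\,\nu_i*g_{w_i},\qquad a_i>0,\quad \sum_i a_i=1,\quad w_i>0,
\end{equation}
where $\nu_i$ is a probability measure with compact support $S_i$.
This contains the mixtures of Gaussian neighbors of~\cite{zhang}, in which $\nu_i$ has a density on a small open set $O_i$.
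We write
\[
w=\max_i w_i,\qquad a_{\min}=\min_i a_i,\qquad \nu=\sum_i a_i\nu_i,\qquad S=\bigcup_i S_i,\qquad K=\operatorname{conv}S.
\]
The Euclidean distances to $S$ and $K$ are $d_S$ and $d_K$, and $B(y,r)$ is a closed ball.

For independent $X\sim\gen$ and $Z\sim\mathcal N(0,\mathbf I)$, put $X_t=(1-t)X+tZ$. In flow matching form~\cite{lipman,liu}, the PF-ODE is
\begin{equation}\label{eq:ode}
\dd x_t/\dd t=\E[Z-X\mid X_t=x_t],\qquad t\in[0,1].
\end{equation}
The generation mapping is $G:x_1\mapsto x_0$, and $G^{-1}$ is diffusion inversion.

\subsection{Definition of instability}

\begin{definition}[Instability coefficient~\cite{zhang}]
For an image $x$ and a real distribution $\real$, let
\[
\Eb(x)=\big|\det J_G(G^{-1}(x))\big|^{1/n},\qquad \cP_M=\real(\{x:\Eb(x)>M\}),
\]
where $J_G$ is the Jacobian of $G$.
\end{definition}

\begin{definition}[Convexity gap and thickness]
The \emph{convexity gap} of $x$ is
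\[
\Gamma(x)=d_S(x)^2-d_K(x)^2\ge0.
\]
The measure $\nu$ is \emph{$(r,\kappa)$-thick} if $\nu(B(y,r))\ge e^{-\kappa}$ for all $y\in S$.
\end{definition}

Thickness excludes parts of $S$ with negligible mass.
Every mixture \eqref{eq:model} is thick with $r=\max_i\operatorname{diam}S_i$ and $\kappa=\log(1/a_{\min})$.
If each $\nu_i$ is uniform on a convex body in $[0,1]^n$ and $w\le1$, then shrinking $S_i$ about $y$ by the factor $w$ shows that one may also take $r=w\sqrt n$ and $\kappa=n\log(1/w)+\log(1/a_{\min})$.

\section{Exact conditions for instability and its effect on reconstruction error}\label{sec:det}

\subsection{Equal widths: the convexity gap}

\begin{theorem}[Two-sided bound]\label{thm:gap}
Suppose that all $w_i=w$, that $\nu$ is $(r,\kappa)$-thick, and that $S$ lies in a ball of radius $R>0$. For $x\in\R^n$, put
\[
\Gamma_-=\big(d_S(x)^2-(d_K(x)+r)^2\big)_+,\qquad \Gamma_+=(d_S(x)+r)^2-d_K(x)^2 .
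\]
Then, for every $\theta\in(0,1]$,
\[
(1-\theta^2)\frac{\Gamma_-^2}{2R^2w^2}-\frac{2\kappa}{\theta}\;\le\; n\log\frac{\Eb(x)}{w}\;\le\;\frac{\Gamma_+}{2w^2}+\kappa .
\]
\end{theorem}

No separation between modes and no bound on $m$ is assumed.
When $r$ and $\kappa$ are negligible, the theorem places $2nw^2\log(\Eb/w)$ between $\Gamma^2/R^2$ and $\Gamma$.
The two values agree at the midpoint of two atoms, so neither leading constant can be improved.
The square in the lower bound is also necessary, as Appendix~\ref{app:examples} shows.

\subsection{Unequal widths: a finite test}

With unequal widths, a trajectory may cross from a wide mode to a narrow one without running along their interface. The criterion must allow for these crossings.
Take distinct points $x^*,y_1^*,\dots,y_m^*\in\R^m$ and relative widths $\omega_i\in[0,1]$ with $\max_i\omega_i=1$. For $\tau\ge0$, let
\[
v_i(\tau)=\omega_i^2+\tau,\qquad \ell_i(\tau,\zeta)=|\zeta-y_i^*|^2/v_i(\tau),
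\]
with $\ell_i=\infty$ if $v_i=0$. An index is \emph{active} at $(\tau,\zeta)$ if it minimizes $\ell_i(\tau,\zeta)$.

\begin{definition}[Ray test]
Start from $(\tau,\zeta)=(0,x^*)$ and repeat the following round.
\begin{enumerate}
\item Choose an active $j$ with the smallest $\omega_j$. Say that $k$ \emph{obstructs} $j$ if $\ip{\zeta-y_j^*}{y_k^*-y_j^*}>0$.
\item If no index obstructs $j$, return \emph{stable}. If an active index obstructs $j$, return \emph{unstable}.
\item Otherwise follow the ray $\tau'\mapsto y_j^*+\sqrt{v_j(\tau')/v_j(\tau)}\,(\zeta-y_j^*)$, $\tau'\ge\tau$, until an obstructing index first becomes active. Update $(\tau,\zeta)$.
\end{enumerate}
\end{definition}

\begin{theorem}[Exact criterion for arbitrary widths]\label{thm:ray}
Fix $m$ and let $n\to\infty$. Suppose that $w\to0$, $w_i/w\to\omega_i$, $w^2\log(1/a_{\min})=o(n)$ and $S_i\subset B(y_i,o(\sqrt n))$.
Suppose that the pairwise distances among $x,y_1,\dots,y_m$, divided by $\sqrt n$, converge to those among the distinct points $x^*,y_1^*,\dots,y_m^*$.
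Then $w^2\log\Eb(x)$ converges to a finite limit $\mathcal I\ge0$.
The ray test stops within $m+1$ rounds, and $\mathcal I>0$ if and only if it returns unstable.
\end{theorem}

\subsection{Instability forces reconstruction error}

A large derivative concerns only infinitesimal perturbations. The next result gives a lower bound on the actual error.

\begin{theorem}[Large reconstruction error]\label{thm:error}
Suppose that all $w_i=w$, that $\nu$ is $(r,\kappa)$-thick, and that $d_S(x)\le\sqrt n$. Let $\alpha\in(0,1]$ satisfy
\[
\Eb(x)\ge we^{\alpha/w^2},\qquad 2r\sqrt n+r^2+2w^2\kappa\le\alpha n/4 .
\]
If $e^{-\alpha/(4w^2)}\le\eta\le\sqrt\alpha/2$ and $Z\sim\mathcal N(0,\mathbf I)$, then
\[
\Prob\Big(\tfrac1{\sqrt n}\big|G(G^{-1}(x)+\eta Z)-x\big|\le\tfrac\alpha4\Big)\le e^{-\alpha n/(8w^2)} .
\]
\end{theorem}

\section{Probabilistic guarantees for instability}\label{sec:prob}

\subsection{Sparsity alone gives no guarantee}

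Assumptions 4.1--4.4 of~\cite{zhang} are as follows.
The real distribution has a continuous density bounded below on its support $[0,1]^n$.
The number $m$ is constant. The sets $O_i$ are separated and lie in cubes of small side. Each $\nu_i*g_{w_i}$ keeps a fixed positive mass inside $O_i$, which forces $w\to0$.

\begin{proposition}[Counterexample]\label{prop:counter}
Fix $m\ge1$ and $0<b\le1/(8m)$. Let $\real$ be uniform on $[0,1]^n$. Let $a_i=1/m$ and $w_i=b/(2n)$, and let $\nu_i$ be uniform on $O_i=(c_i,c_i+b)^n$, where $c_i=(m-i)/(4m)$.
All the assumptions above hold. If $n^3\ge2m$, then with $\real$-probability at least $1-e^{-n/32}$,
\[
\|J_G(G^{-1}(x))\|_{\rm op}\le b\qquad\text{and}\qquad |G^{-1}(x)|^2\ge4n^3 .
\]
In particular, $\cP_M\to0$ for every $M\ge1$.
\end{proposition}

The second inequality shows which step of~\cite{zhang} fails. That proof needs the probability of $|G^{-1}(x)|^2>2n+3\sqrt{2n}$ to tend to zero, and here it tends to one.
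A further hypothesis is therefore unavoidable, and Section~\ref{sec:det} identifies it.

\begin{corollary}[Necessary and sufficient conditions]\label{cor:iff}
Let $n\to\infty$ and $w\to0$, and let $\real$ be any distribution on $[0,1]^n$.
\begin{enumerate}
\item[(i)] Suppose that all $w_i=w$, that $S\subset[0,1]^n$, and that $\nu$ is $(o(\sqrt n),o(n/w^2))$-thick.
Then $\cP_{\exp(c/w^2)}\to1$ for some $c>0$ if and only if $\real(\Gamma>c'n)\to1$ for some $c'>0$.
\item[(ii)] Suppose that the hypotheses of Theorem~\ref{thm:ray} hold for $x\sim\real$, with the distances converging in law to those of an almost surely distinct random configuration.
Then $\lim_{c\downarrow0}\liminf_n\cP_{\exp(c/w^2)}$ is the probability that the ray test returns unstable.
\end{enumerate}
\end{corollary}

\subsection{Setting for the almost sure analysis}

The modes in Proposition~\ref{prop:counter} are flat dark images, unrelated to $\real$. We now let them be training samples.

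\begin{assumption}[$\real$ -- Independent pixels]\label{as:real}
The coordinates are independent, with densities on $[0,1]$ taking values in $[1/A,A]$ for a fixed $A$. Their average variance is $\varsigma^2$.
\end{assumption}

\begin{assumption}[$\gen$ -- Neighbors of training samples]\label{as:gen}
The images $y_1,\dots,y_m$ are independent samples from $\real$, and $S_i\subset B(y_i,b\sqrt n)$.
The numbers $m,b,w$ are deterministic and may depend on $n$. Otherwise the mixture may depend on the training samples in any measurable way.
The image $x\sim\real$ is independent of the training samples.
\end{assumption}

In particular, $\nu_i$ can be any distribution on a cube of side $b$ containing $y_i$.

\subsection{Almost sure instability with sharp rate and threshold}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:real} and~\ref{as:gen}, there are constants $c,C>0$, depending only on $A$, for which the following hold. Probabilities refer to $x$ and the training samples together.
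\begin{enumerate}
\item[(i)] \emph{(Arbitrary widths.)} If $3\le m\le e^{cn}$, $b\le c$, $w\le c$ and $a_{\min}\ge e^{-cn/w^2}$, then with probability at least $1-Ce^{-cn}$,
\[
\exp(c/w^2)\le\Eb(x)\le\exp(C/w^2).
\]
\item[(ii)] \emph{(Exact exponent.)} Let all $w_i=w$ and $m\ge2$. If $\log m=o(n)$, $b\to0$ and $w^2\log(1/a_{\min})=o(n)$, then
\[
w^2\log\frac{\Eb(x)}{w}-\frac{\varsigma^2}{2}\Big(1-\frac1m\Big)\to0\quad\text{in probability.}
\]
\item[(iii)] \emph{(Every training set size.)} Let all $w_i=w\le1$, all $a_i=1/m$, and $m\ge2$. Put $h=m^{-1/n}$ and $\lambda=h/w$, and suppose that $b\le c\max(h,w)$. With probability at least $1-Ce^{-cn}$,
\[
\log\Eb(x)\le C(1+\lambda^2),\qquad\text{and}\qquad \log\Eb(x)\ge c\lambda^2\ \text{ if }\lambda\ge C .
\]
Consequently, as $n\to\infty$, we have $\cP_M\to1$ in probability for every fixed $M$ if and only if $w\,m^{1/n}\to0$.
\end{enumerate}
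\end{theorem}

Part (i) gives the conclusion sought in~\cite{zhang}, at a larger threshold of optimal order. Its condition $m\ge3$ cannot be weakened to $m\ge2$ (Appendix~\ref{app:examples}).
When $w\to0$, part (iii) allows training sets of superexponential size.

\myparagraph{Intuitive explanations.}
The distance from a new image to the training set has order $h\sqrt n$, and the blur has radius about $w\sqrt n$. Thus $\lambda$ measures sparsity.
In high dimension, the two nearest training samples are almost equally far from $x$, and they are far from each other.
Their midpoint is therefore substantially closer to $x$ than either of them, which creates a gap of order $h^2n$.
This gap produces instability until the blur covers the space between samples.

\section{Related works}

Deterministic inversion goes back to DDIM~\cite{ddim}, and its errors have been reduced by optimization~\cite{nulltext} and by reversible solvers~\cite{edict}.
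The closest work is~\cite{zhang}, from which we take the model, the coefficient, the density-ratio viewpoint and the question.
The mapping $G$ is the heat flow map of Kim and Milman~\cite{km}. Global Lipschitz bounds of the form $w\exp(R^2/(2w^2))$ are known for it~\cite{ms,dai}. They are upper bounds, and they do not decide whether a given image is unstable.
Lemma~\ref{lem:equal}(b) uses the covariance argument of these papers, and Lemma~\ref{lem:equal}(a) is a form of the convex hull estimate of Wan et al.~\cite{wan}.
Liu and Zuazua~\cite{lz} and Biccari et al.~\cite{biccari} describe late-time generation through Voronoi cells, the latter through a differential inclusion for the squared distance.
Our inclusion \eqref{eq:limit} is a weighted version, run in the inversion direction. For equal widths it is, up to a time change, the distance flow of Lieutier~\cite{lieutier}.
Sakamoto and Sakamoto~\cite{sakamoto} relate sensitivity of the score direction to points with several nearest data points.
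The scale $m^{-1/n}$ appears in the collapse transition of Biroli et al.~\cite{biroli}, and near-equality of neighbor distances in high dimension is classical~\cite{beyer}.
To our knowledge, the gap bounds, the ray test and the threshold for $\Eb$ are new.

\section{Conclusion}

Instability of diffusion reconstruction is decided by the position of the image relative to the modes.
We characterized it by the convexity gap for equal widths and by the ray test for unequal widths.
For random training sets, we proved that it is typical and found its size and its threshold.

\myparagraph{Limitations.}
We study the exact vector field of a mixture, and we make no claim about trained networks.
The criteria of Section~\ref{sec:det} work at the scale $\exp(c/w^2)$, and they do not exclude slower growth of $\Eb$ in the stable case.
The ray test requires a fixed number of shrinking neighborhoods.
Theorem~\ref{thm:main} assumes independent pixels, whereas Corollary~\ref{cor:iff} does not.

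\myparagraph{Broader impacts.}
The results are theoretical. They may help to identify inputs on which inversion-based editing is unreliable.

\appendix
\section{Detailed proofs}\label{app:proofs}

\subsection{Identities along the inversion trajectory}

Let $(\iota,Y)$ have the prior law $\Prob(\iota=i,\,Y\in\dd y)=a_i\nu_i(\dd y)$, and let $X$ be $Y$ plus Gaussian noise of width $w_\iota$.
Given $(\iota,Y)$, the vector $X_t$ is Gaussian with variance $u_\iota(t)=(1-t)^2w_\iota^2+t^2>0$ in each coordinate.
The field in \eqref{eq:ode} is the posterior mean of $-Y+\frac{\dot u_\iota}{2u_\iota}(x_t-(1-t)Y)$.
It is therefore smooth on $\R^n\times[0,1]$ and has linear growth.
Thus $G$ is a diffeomorphism, and by the continuity equation it sends $\mathcal N(0,\mathbf I)$ to $\gen$. With $z=G^{-1}(x)$, the change of variables formula gives
\begin{equation}\label{eq:ratio}
\Eb(x)^n=g_1(z)/\pgen(x).
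\end{equation}

Put $s=(t/(1-t))^2$ and $\xi=x_t/(1-t)$, and let
\[
\sigma_i^2=w_i^2+s,\qquad \sigma^2=w^2+s,\qquad p_s=\sum_i a_i\,\nu_i*g_{\sigma_i}.
\]
The PF-ODE takes its usual variance-exploding form,
\begin{equation}\label{eq:ve}
\frac{\dd\xi}{\dd s}=-\frac12\nabla\log p_s(\xi)=\frac12\E Q,\qquad Q=\frac{\xi-Y}{\sigma_\iota^2},\qquad \xi|_{s=0}=x,\qquad \frac{\xi}{\sigma}\to z\quad(s\to\infty).
\end{equation}
Along a trajectory, $\E$, $\Cov$ and $\Var=\operatorname{tr}\Cov$ refer to the posterior law of $(\iota,Y)$, which is proportional to $a_i\,g_{\sigma_i}(\xi-y)\nu_i(\dd y)$.
We write $\KL\ge0$ for its relative entropy with respect to the prior. Define
\begin{equation}\label{eq:F}
F=-\log\big((2\pi\sigma^2)^{n/2}p_s(\xi)\big)=-\log\sum_i a_i\Big(\frac{\sigma}{\sigma_i}\Big)^n\int e^{-|\xi-y|^2/(2\sigma_i^2)}\nu_i(\dd y).
\end{equation}
Let $F_0$ be its initial value and $F_\infty$ its limit.

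\begin{lemma}\label{lem:basic}
We have $F_\infty=|z|^2/2$ and
\begin{align}
n\log(\Eb(x)/w)&=F_0-F_\infty,\label{eq:loss}\\
\dd F/\dd s&=-\tfrac12\Var Q+\tfrac n2\big(\E\sigma_\iota^{-2}-\sigma^{-2}\big),\label{eq:Fdot}\\
F&=\E\Big[\frac{|\xi-Y|^2}{2\sigma_\iota^2}-\frac n2\log\frac{\sigma^2}{\sigma_\iota^2}\Big]+\KL.\label{eq:gibbs}
\end{align}
\end{lemma}

\begin{proof}
The limit follows from $\xi/\sigma\to z$, $\sigma_i/\sigma\to1$ and compactness of $S$. Then \eqref{eq:loss} is \eqref{eq:ratio}.
Since $\partial_sp_s=\frac12\Delta p_s$,
\[
\frac{\dd}{\dd s}\log p_s(\xi)=\frac{\Delta p_s}{2p_s}-\frac12|\nabla\log p_s|^2=\frac12\big(\E|Q|^2-n\E\sigma_\iota^{-2}-|\E Q|^2\big),
\]
which gives \eqref{eq:Fdot}.
The posterior has density $e^F(\sigma/\sigma_\iota)^ne^{-|\xi-Y|^2/(2\sigma_\iota^2)}$ with respect to the prior. Taking the mean of its logarithm gives \eqref{eq:gibbs}.
\end{proof}

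For equal widths, we use $\sigma\in[w,\infty)$ as time and put $D=\E Y$. The identities become
\begin{equation}\label{eq:equal}
\xi'=\frac{\xi-D}{\sigma},\qquad F'=-\frac{\Var Y}{\sigma^3},\qquad F=\frac{|\xi-D|^2+\Var Y}{2\sigma^2}+\KL .
\end{equation}

\begin{lemma}\label{lem:equal}
Suppose that all widths are equal.
\begin{enumerate}
\item[(a)] If $\ip uy\le\beta$ for all $y\in S$, then $(\ip u\xi-\beta)/\sigma$ is nondecreasing. In particular, $|z|\ge d_K(x)/w$.
\item[(b)] For two trajectories, $|\xi-\tilde\xi|/\sigma$ is nonincreasing. Moreover,
\[
\|J_G(z)\|_{\rm op}\le w\exp\int_w^\infty\|\Cov Y\|_{\rm op}\,\sigma^{-3}\dd\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative in (a) is $(\beta-\ip uD)/\sigma^2\ge0$. If $x\notin K$, choose a unit vector $u$ and a number $\beta$ with $\ip ux-\beta=d_K(x)$, and let $\sigma\to\infty$.

For (b), we have $(\xi/\sigma)'=-D/\sigma^2$ and $\nabla_\xi D=\sigma^{-2}\Cov Y\succeq0$. So $D$ is a monotone function of $\xi$, which proves the first claim.
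A variation $u$ of $\xi/\sigma$ satisfies $u'=-\sigma^{-3}(\Cov Y)u$. Gr\"onwall's inequality, applied backward from infinity, proves the second.
\end{proof}

The next lemma converts a convexity gap into posterior variance. It is the main step in the lower bounds for equal widths.

\begin{lemma}[Comparison with a barycenter]\label{lem:key}
Suppose that all widths are equal. Let $\mu\le e^\kappa\nu$ be a probability measure with mean $\bar y$. Put $V=\int|y-\bar y|^2\dd\mu$ and $\gamma=d_S(x)^2-|x-\bar y|^2$.
Then $\gamma\le V$. If $\KL\ge\kappa_0$ on $[w,\sigma_0]$, then
\begin{equation}\label{eq:key}
\frac\gamma w\le\frac V{\sigma_0}+2\sigma_0(\kappa-\kappa_0)+\int_w^{\sigma_0}\frac{\Var Y}{\sigma^2}\dd\sigma .
\end{equation}
If in addition $\gamma>0$ and $\sigma_0=2Vw/\gamma$, then
\begin{equation}\label{eq:local}
F_0-F(\sigma_0)\ge\frac{\gamma^2}{4Vw^2}-2(\kappa-\kappa_0).
\end{equation}
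\end{lemma}

\begin{proof}
Translate so that $\bar y=0$. Then $d_S(x)^2\le\int|x-y|^2\dd\mu=|x|^2+V$, so $\gamma\le V$.
Let
\[
\Psi(\sigma)=2\sigma(F-\kappa_0)-|\xi|^2/\sigma .
\]
By \eqref{eq:equal}, $2\sigma^2(F-\kappa_0)\ge|\xi-D|^2+\Var Y=\E|\xi-Y|^2$ on $[w,\sigma_0]$. Hence $\Psi(w)\ge\gamma/w$, and
\[
\sigma^2\Psi'=2\sigma^2(F-\kappa_0)-2\Var Y-2\ip{\xi}{\xi-D}+|\xi|^2\ge|D|^2-\Var Y\ge-\Var Y .
\]
Using $\nu\ge e^{-\kappa}\mu$ and Jensen's inequality in \eqref{eq:F}, we get $F\le\kappa+(|\xi|^2+V)/(2\sigma^2)$.
Thus $\Psi(\sigma_0)\le V/\sigma_0+2\sigma_0(\kappa-\kappa_0)$, and integration gives \eqref{eq:key}.
The integral in \eqref{eq:key} is at most $\sigma_0(F_0-F(\sigma_0))$, which gives \eqref{eq:local}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Put $L=n\log(\Eb(x)/w)=\int_w^\infty\sigma^{-3}\Var Y\,\dd\sigma\ge0$.
Thickness at a point of $S$ nearest to $x$ gives
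\begin{equation}\label{eq:F0}
F_0\le(d_S(x)+r)^2/(2w^2)+\kappa .
\end{equation}
Together with $|z|\ge d_K(x)/w$, this proves the upper bound.

For the lower bound, assume that $\Gamma_->0$.
Write the projection of $x$ onto $K$ as a finite convex combination $\sum_jt_jy^{j}$ of points of $S$, and let $\mu=\sum_jt_j\,\nu(\,\cdot\mid B(y^j,r))$.
Then $\mu\le e^\kappa\nu$, and its mean is within $r$ of the projection. Hence $\Gamma_-\le\gamma\le V\le R^2$.
Set $\sigma_*=wR^2/\Gamma_-\ge w$ and $\sigma_0=\sigma_*/\theta$. Since $\Var Y\le R^2$,
\[
\frac1{\sigma_*}\int_w^{\sigma_0}\frac{\Var Y}{\sigma^2}\dd\sigma
\le L+R^2\int_{\sigma_*}^{\sigma_0}\Big(\frac1{\sigma_*}-\frac1\sigma\Big)\frac{\dd\sigma}{\sigma^2}
=L+\frac{R^2(1-\theta)^2}{2\sigma_*^2}.
\]
Apply \eqref{eq:key} with $\kappa_0=0$ and divide by $\sigma_*$. This gives
\[
\frac{R^2}{\sigma_*^2}\le\frac{\theta R^2}{\sigma_*^2}+\frac{2\kappa}\theta+L+\frac{R^2(1-\theta)^2}{2\sigma_*^2}.
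\]
So $L\ge(1-\theta^2)R^2/(2\sigma_*^2)-2\kappa/\theta$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:ray}}

\emph{Step 1: the test terminates.}
Along the ray of a round, $\ell_j$ has a constant value $\ell_0>0$, and $\zeta=y_j^*+\sqrt{\ell_0v_j}\,u$ for a fixed unit vector $u$. Therefore
\begin{equation}\label{eq:affine}
|\zeta-y_k^*|^2-\ell_0v_k=|y_j^*-y_k^*|^2+\ell_0(\omega_j^2-\omega_k^2)-2\sqrt{\ell_0v_j}\,\ip u{y_k^*-y_j^*}.
\end{equation}
This decreases to $-\infty$ if $k$ obstructs $j$, and is nondecreasing otherwise.
So each ray followed by the test ends in finite positive time, and $j$ stays active along it.

If $j\ne k$ are both active and $\omega_k\le\omega_j$, then $|\zeta-y_k^*|\le|\zeta-y_j^*|$, and so
\[
2\ip{\zeta-y_j^*}{y_k^*-y_j^*}=|\zeta-y_j^*|^2+|y_k^*-y_j^*|^2-|\zeta-y_k^*|^2>0 .
\]
Thus \emph{an active index obstructs every other active index of at least its width}.
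It follows that the next round returns unstable unless it chooses a strictly smaller width. This bounds the number of rounds.

\emph{Step 2: the limiting trajectory.}
Put $q_i=(\zeta-y_i^*)/v_i$ and $\ell=\min_i\ell_i$. Consider locally Lipschitz curves satisfying
\begin{equation}\label{eq:limit}
\zeta(0)=x^*,\qquad 2\dot\zeta=\bar q:=\sum_i\pi_iq_i\quad\text{for almost every }\tau,
\end{equation}
where $(\pi_i(\tau))$ is a probability vector supported on the active indices.
There is at most one such curve.
Indeed, for any two of them, the indices with $\omega_i=0$ are inactive for small $\tau$ and may be omitted at those times.
The remaining $v_i$ are bounded below, so $\ell(\tau,\cdot)-C|\cdot|^2$ is concave, and $2\bar q$ is a supergradient of $\ell(\tau,\cdot)$.
Hence $\frac{\dd}{\dd\tau}|\zeta-\tilde\zeta|^2\le C|\zeta-\tilde\zeta|^2$, and the curves coincide.

Rigid motions commute with the ODE in \eqref{eq:ve} and preserve $F$. We may therefore assume that $x/\sqrt n\to x^*$ and $y_i/\sqrt n\to y_i^*$ in $\R^m\subset\R^n$.
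Let $\tau=s/w^2$, $\zeta_n=\xi/\sqrt n$ and $v_{i,n}=(w_i/w)^2+\tau$, and let $\pi_{i,n}$ be the posterior probability that $\iota=i$. Then
\[
2\dot\zeta_n=\sum_i\pi_{i,n}\,\frac{\zeta_n-y_i^*+o(1)}{v_{i,n}} .
\]
For every $j$, and uniformly for bounded $\zeta_n$, comparison of two posterior weights gives
\begin{equation}\label{eq:odds}
\pi_{i,n}\le\frac1{a_j}\Big(\frac{v_{j,n}}{v_{i,n}}\Big)^{n/2}
\exp\Big(-\frac n{2w^2}\Big[\frac{|\zeta_n-y_i^*|^2-o(1)}{v_{i,n}}-\frac{|\zeta_n-y_j^*|^2+o(1)}{v_{j,n}}\Big]\Big).
\end{equation}
Take $j$ with $\omega_j=1$, and a closed ball $U$ about $x^*$ containing no $y_i^*$.
There is $\tau_1>0$ such that the bracket is at least $c/v_{i,n}$ whenever $\omega_i=0$, $\tau\le\tau_1$, $\zeta_n\in U$ and $n$ is large.
In that case $\pi_{i,n}/v_{i,n}\to0$ uniformly, because $w\to0$ and $\log(1/a_j)=o(n/w^2)$.
So the speed is bounded there. After decreasing $\tau_1$, the curve stays in $U$ until time $\tau_1$. At later times, all $v_{i,n}\ge\tau_1$.

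Consequently $\sum_i\pi_{i,n}/v_{i,n}$ is uniformly bounded.
By Gr\"onwall's inequality, on bounded intervals the curves $\zeta_n$ are uniformly Lipschitz, and their components orthogonal to $\R^m$ tend to zero.
Every subsequence has a further subsequence on which $\zeta_n$ converges locally uniformly and each $\pi_{i,n}$ converges weakly-$*$.
By \eqref{eq:odds}, the limiting weights vanish almost everywhere on inactive indices.
The limit thus solves \eqref{eq:limit}. By uniqueness, the whole sequence $\zeta_n$ converges to this solution $\zeta$.

\emph{Step 3: the limiting exponent.}
Write $\ell(\tau)=\ell(\tau,\zeta(\tau))$. Formula \eqref{eq:F} gives $2w^2F_0/n\to\ell(0)$.
For $\tau\ge1$, we have $\tau\le v_{i,n}\le\tau+1$, so $u_n=\zeta_n/\sqrt\tau$ satisfies $|\dot u_n|\le\tau^{-2}|u_n|+C\tau^{-3/2}$.
Hence $u_n(\tau)=wz/\sqrt n+O(\tau^{-1/2})$ uniformly in $n$. It follows that
$w^2|z|^2/n\to\lim_{\tau\to\infty}|\zeta|^2/\tau=\ell(\infty)$.
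By \eqref{eq:loss},
\begin{equation}\label{eq:I}
w^2\log\Eb(x)\to\mathcal I=\tfrac12\big(\ell(0)-\ell(\infty)\big).
\end{equation}
Along $\zeta$, we have $\dot\ell_i=\ip{q_i}{\bar q}-|q_i|^2$. For almost every $\tau$, this equals $\dot\ell$ for all active $i$. Averaging gives
\begin{equation}\label{eq:elldot}
\dot\ell=-\sum_i\pi_i|q_i-\bar q|^2 .
\end{equation}
So $\mathcal I\ge0$, with equality exactly when $\ell$ is constant.

\emph{Step 4: the test is correct.}
If the test returns stable, extend its path by the infinite ray of the last chosen index.
By \eqref{eq:affine}, the resulting curve solves \eqref{eq:limit} and has constant $\ell$. Thus $\mathcal I=0$.

Suppose that it returns unstable at time $\tau_0$, with chosen index $j$ and an active obstructing index $k$.
Up to $\tau_0$, its path equals $\zeta$ by uniqueness. For any two active indices $i,l$, the equality $\ell_i=\ell_l$ gives
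\begin{equation}\label{eq:obstruct}
\ip{q_l}{q_i}-|q_l|^2=-\ip{\zeta-y_i^*}{y_l^*-y_i^*}/(v_iv_l),
\end{equation}
which is negative exactly when $l$ obstructs $i$.
Assume that $\ell$ is constant. By \eqref{eq:elldot}, for almost every $\tau$ we have $\bar q=q_{i(\tau)}$ for some active $i(\tau)$.
On a short interval after $\tau_0$, the index $i(\tau)$ must be one of those active at $\tau_0$.
By Step 1, $j$ obstructs all the others at $\tau_0$.
So \eqref{eq:obstruct} and continuity show that $\dot\ell_j<0$ when $i(\tau)\ne j$, while $\dot\ell_j=0$ when $i(\tau)=j$.
Since $\ell_j\ge\ell$, with equality at $\tau_0$, we must have $i(\tau)=j$ almost everywhere on the interval.
But then $\dot\ell_k<0$ just after $\tau_0$, contradicting $\ell_k\ge\ell$. Hence $\mathcal I>0$. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

Put $d=d_S(x)/\sqrt n\le1$. By \eqref{eq:loss}, \eqref{eq:F0} and the hypotheses,
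\[
\frac{w^2|z|^2}{2n}\le\frac{d^2}2-\frac{7\alpha}8\le\frac12 .
\]
Completing the square shows that the density of $z+\eta Z$ with respect to $\mathcal N(0,\mathbf I)$ is at most
\[
\eta^{-n}\exp\Big(\frac{|z|^2}{2(1-\eta^2)}\Big)\le\exp\Big(\frac n{w^2}\Big[\frac\alpha4+\frac{d^2}2-\frac{7\alpha}8+\frac\alpha4\Big]\Big).
\]
Here we used $\eta^2/(2(1-\eta^2))\le\eta^2\le\alpha/4$.
The same bound holds for the density of $G(z+\eta Z)$ with respect to $\gen$.
For each center $y\in S$, apply the one-dimensional Gaussian tail bound in the direction $x-y$. This gives
\[
\gen\big(B(x,\alpha\sqrt n/4)\big)\le\exp\Big(-\frac{n(d-\alpha/4)_+^2}{2w^2}\Big)\le\exp\Big(-\frac n{w^2}\Big[\frac{d^2}2-\frac\alpha4\Big]\Big).
\]
The product of the two bounds is $e^{-\alpha n/(8w^2)}$. \qed

\subsection{Proofs of Proposition~\ref{prop:counter} and Corollary~\ref{cor:iff}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
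The cubes $O_i$ lie in $[0,1/4]^n$, and they are at least $\sqrt n/(8m)$ apart.
The blur moves a given coordinate out of its interval with probability less than $w/b$. So the mass outside $O_i$ is less than $nw/b=1/2$, and the assumptions hold.

Let $\one=(1,\dots,1)$. By Hoeffding's inequality, $\ip\one x\ge3n/8$ with probability at least $1-e^{-n/32}$. For such $x$, Lemma~\ref{lem:equal}(a) gives
\[
\ip\one{\xi-y}\ge\ip\one\xi-n/4\ge n\sigma/(8w)\qquad(y\in S).
\]
In particular, $|z|^2\ge n/(64w^2)\ge4n^3$.
For $j\ge2$, the measure $\nu_j$ is the translate of $\nu_1$ by $-\Delta\one$ for some $\Delta\ge1/(4m)$.
Since $|\xi-y+\Delta\one|^2-|\xi-y|^2\ge2\Delta\ip\one{\xi-y}$, the posterior probability of $\iota=j$ is at most $e^{-\beta/\sigma}$, where $\beta=n/(32mw)$.

Given $\iota$, the posterior of $Y$ is a product of Gaussians of variance $\sigma^2$ restricted to intervals of length $b$.
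Restriction to an interval does not increase the variance of a Gaussian~\cite{bl}. The law of total covariance therefore gives
\[
\|\Cov Y\|_{\rm op}\le\min(\sigma^2,b^2/4)+\tfrac{nm}{16}e^{-\beta/\sigma}.
\]
Hence
\[
\int_w^\infty\frac{\|\Cov Y\|_{\rm op}}{\sigma^3}\dd\sigma\le\log\frac b{2w}+\frac12+\frac{nm}{16\beta^2},
\qquad \frac{nm}{16\beta^2}=\frac{16m^3b^2}{n^3}\le\frac18 .
\]
By Lemma~\ref{lem:equal}(b), $\|J_G(z)\|_{\rm op}\le\frac b2e^{5/8}<b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
For (i), apply Theorem~\ref{thm:gap} with $R^2=n/4$ and with $\theta\to0$ sufficiently slowly. Uniformly for $x\in[0,1]^n$,
\[
2(\Gamma(x)/n)^2-o(1)\le w^2\log\Eb(x)\le\Gamma(x)/(2n)+o(1),
\]
which proves both implications.
For (ii), Skorokhod's representation and Theorem~\ref{thm:ray} show that $w^2\log\Eb(x)$ converges in law to the exponent $\mathcal I$ of the limiting configuration.
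Thus $\liminf_n\cP_{\exp(c/w^2)}$ lies between $\Prob(\mathcal I>c)$ and $\Prob(\mathcal I\ge c)$. Let $c\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

The density bound gives $\varsigma^2\ge1/(12A^2)$.
In this subsection, subtract the mean image from all points and divide them by $\varsigma\sqrt n$. Put $S_0=\{x\}$. For $\epsilon\in(0,1)$, consider the event
\begin{equation}\label{eq:ortho}
|\ip y{y'}-\delta_{ij}|\le\epsilon\qquad\text{for all }y\in S_i,\ y'\in S_j,\ 0\le i,j\le m .
\end{equation}
Before scaling, an inner product of centered samples is a sum of $n$ independent terms in $[-1,1]$. Passing to points of the neighborhoods changes it by at most $3bn$ when $b\le1$.
So if $b\le\epsilon\varsigma^2/6$, Hoeffding's inequality shows that \eqref{eq:ortho} fails with probability at most $2(m+1)^2e^{-\epsilon^2\varsigma^4n/8}$.
By bilinearity, \eqref{eq:ortho} extends to the convex hulls of the $S_i$.

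\begin{proof}[Proof of (ii)]
Let $\epsilon\to0$ so slowly that \eqref{eq:ortho} has probability tending to one.
A point of $K$ with weight $t_i$ on $S_i$ has squared distance $1+\sum_it_i^2+O(\epsilon)$ from $x$.
An average of one point from each of $S_1,\dots,S_m$ has squared distance $1-1/m+O(\epsilon)$ from every point of $S$.
In the original units, we therefore have
\[
d_S^2=(2+o(1))\varsigma^2n,\qquad d_K^2=(1+\tfrac1m+o(1))\varsigma^2n,\qquad R^2=(1-\tfrac1m+o(1))\varsigma^2n .
\]
Apply Theorem~\ref{thm:gap} with $r=2b\sqrt n$, $\kappa=\log(1/a_{\min})$ and $\theta\to0$ slowly. Its two bounds agree up to $o(n/w^2)$, and they give the claim.
\end{proof}

\begin{proof}[Proof of (i)]
Let $\epsilon$ be a sufficiently small absolute constant. Choose $c$ so small that \eqref{eq:ortho} has the required probability, $w^2\le\epsilon\varsigma^2$, and $w^2\log(1/a_{\min})\le\epsilon\varsigma^2n$. We work on the event \eqref{eq:ortho}.

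Let $\zeta(\tau)$ be the scaled trajectory in the time $\tau=s/w^2$. Put
\[
v_i=(w_i/w)^2+\tau,\qquad k=\tfrac12\E v_\iota^{-1},\qquad \rho=\exp\int_0^\tau k,\qquad f=\frac{2w^2F}{\varsigma^2n}.
\]
Then $\dot\zeta=\frac12\E[(\zeta-Y)/v_\iota]$ and $1/(1+\tau)\le2k\le1/\tau$.
From \eqref{eq:F}, \eqref{eq:gibbs} with $\log u\le u$, and \eqref{eq:Fdot}, respectively, we obtain
\begin{align}
f&\le\max_{y\in S_i}|\zeta-y|^2/v_i+2\epsilon\qquad(1\le i\le m),\label{eq:fA}\\
f&\ge\E\big[(|\zeta-Y|^2-\epsilon(1+\tau))/v_\iota\big],\label{eq:fB}\\
\dot f&\le\epsilon\big(2k-1/(1+\tau)\big).\label{eq:fC}
\end{align}
Define $T$ by $\rho(T)=60$. Since $\rho\ge\sqrt{1+\tau}$, we have $T\le3600$. All $O(\cdot)$ constants below are absolute and refer to $[0,T]$.

\emph{Step 1: bounds along the trajectory.}
Using a widest component in \eqref{eq:fA}, and $v_\iota(0)\le1$ in \eqref{eq:fB}, we get $f(0)=2+O(\epsilon)$. By \eqref{eq:fC}, $f\le2+O(\epsilon)$ on $[0,T]$.
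Variation of constants gives $\zeta=\rho x-(\rho-1)\bar D$ with $\bar D(\tau)\in K$.
Write $\bar D$ as a convex combination with weight $t_i$ on $S_i$, and put $H=|\zeta|^2$. By \eqref{eq:ortho},
\begin{equation}\label{eq:dist}
|\zeta-y|^2=H+1+2(\rho-1)t_i+O(\epsilon)\qquad(y\in S_i).
\end{equation}
This is at least $1/2$, so \eqref{eq:fB} first gives $k=O(1)$, and then gives
\begin{equation}\label{eq:kH}
\E\big[|\zeta-Y|^2/v_\iota\big]\le2+O(\epsilon),\qquad k(H+1)\le1+O(\epsilon).
\end{equation}
It follows that
\[
\dot H=\E\Big[\frac{|\zeta-Y|^2+H-|Y|^2}{2v_\iota}\Big]\le1+k(H-1)+O(\epsilon).
\]

\emph{Step 2: $H$ falls behind $2\tau$.}
Let $N=\tau-(H-1)/2$. Then $N(0)=O(\epsilon)$ and
\[
\dot N\ge\tfrac12-\tfrac k2(H-1)-O(\epsilon).
\]
We bound the term $\frac12$ from below in two ways, first by \eqref{eq:kH} and then by $k\tau$. This gives
\[
\dot N\ge k-O(\epsilon)\qquad\text{and}\qquad\dot N\ge kN-O(\epsilon).
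\]
By the first inequality, $N\ge1-O(\epsilon)$ when $\rho=e$. By the second, $N/\rho\ge1/e-O(\epsilon)$ afterward. Hence $N(T)\ge60/e-O(\epsilon)\ge22$.

\emph{Step 3: $f$ decreases by a constant.}
Since $m\ge3$, some $i$ has $t_i\le1/3$ at time $T$. For $y\in S_i$, \eqref{eq:dist} gives
\[
|\zeta(T)-y|^2\le2T-2N(T)+2+\tfrac{118}3+O(\epsilon)\le2T-2 .
\]
In particular, $T\ge1$. Since $v_i(T)\ge T$, \eqref{eq:fA} gives $f(T)\le2-1/1800+2\epsilon$.
By \eqref{eq:fC} and $2k\le1/\tau$, we have $f(\infty)\le f(T)+\epsilon\log2$. Also $f(\infty)\ge0$.
Therefore $1/2000\le f(0)-f(\infty)\le3$. Finally, \eqref{eq:loss} reads
\[
\log\Eb(x)=\log w+\frac{\varsigma^2}{2w^2}\big(f(0)-f(\infty)\big).
\]
The term $\log w$ is absorbed when $c$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

We return to the original units. Constants depend only on $A$ unless marked otherwise, and we may assume that $n$ is large.
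For $x\in[0,1]^n$, $y\in\R^n$ and $u>0$,
\begin{equation}\label{eq:balls}
\real(B(x,u\sqrt n))\ge(\min(u,1)/A)^n,\qquad \real(B(y,u\sqrt n))\le(5Au)^n .
\end{equation}
The first bound uses the cube $x+[-u,u]^n$, and the second uses the volume of a ball.
If $u\ge eAh$, then with probability at least $1-4e^{-n}$,
\begin{equation}\label{eq:count}
\#\{i:|y_i-x|\le u\sqrt n\}\ge\max\big\{2,\ \tfrac m2(\min(u,1)/A)^n\big\}.
\end{equation}
Indeed, the count is $m$ if $u\ge1$. Otherwise, given $x$, it is binomial with mean at least $m(u/A)^n\ge e^n$, and Chebyshev's inequality applies.

\begin{lemma}[Two nearest neighbors]\label{lem:nn}
Let $y_{(1)},y_{(2)}$ be the two training samples nearest to $x$, at distances $d_1\le d_2$.
There are $c_1\in(0,1)$ and $C_1$ such that, for each $\epsilon\in(0,1/4)$, with probability at least $1-C_\epsilon e^{-c_\epsilon n}$,
\[
c_1h\sqrt n\le d_1\le d_2\le C_1h\sqrt n,\qquad |y_{(1)}-y_{(2)}|\ge c_1d_2,\qquad d_1^2\ge(1-4\epsilon)d_2^2 .
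\]
\end{lemma}

\begin{proof}
The first claim follows from a union bound using \eqref{eq:balls}, and from \eqref{eq:count}.
Given $x$ and $y_{(2)}$, the point $y_{(1)}$ has law $\real$ conditioned on $B(x,d_2)$. By \eqref{eq:balls}, the second claim fails with probability at most $(5A^2c_1)^n$.

For the third claim, fix $x$ and put $U=|y-x|^2/n$ for $y\sim\real$.
For $\beta\ge0$, let $P_\beta=Z_\beta^{-1}e^{-\beta nU}\real$ be the tilted probability measure, and let $q(\beta)$ be the mean of $U$ under it.
Uniformly in $x_j\in[0,1]$,
\[
\int_0^1|u-x_j|^le^{-\beta(u-x_j)^2}\dd u\asymp(1+\beta)^{-(l+1)/2}\qquad(l=0,2,4).
\]
Since $P_\beta$ is a product measure, it follows that $q(\beta)\asymp1/(1+\beta)$ and $-q'=n\Var_{P_\beta}U\le Cq^2$.
Given $0<v\le q(0)$, choose $\beta$ with $q(\beta)=(1-\epsilon)v$. From $(1/q)'\le C$ we get $\beta v\ge c\epsilon$.
For large $n$, Chebyshev's inequality gives $P_\beta((1-2\epsilon)v\le U\le v)\ge1/2$. Hence
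\[
\frac{\real(U\le(1-3\epsilon)v)}{\real(U\le v)}\le\frac{Z_\beta e^{\beta n(1-3\epsilon)v}}{\frac12Z_\beta e^{\beta n(1-2\epsilon)v}}\le2e^{-c\epsilon^2n}.
\]
By Hoeffding's inequality for $y_1$ and $y_2$, we have $d_2^2/n\le(1+\epsilon)q(0)$ except with probability $2e^{-c\epsilon^2n}$.
In that case $v=\min(d_2^2/n,q(0))$ satisfies $(1-4\epsilon)d_2^2/n\le(1-3\epsilon)v$. The last display and the conditional law of $y_{(1)}$ prove the claim.
\end{proof}

\emph{Upper bound.}
Use \eqref{eq:count} with $u=eA\max(h,w)$. Since $b\le u$ and $\min(u,1)\ge w$,
\[
\pgen(x)\ge\tfrac12(w/A)^n(2\pi w^2)^{-n/2}e^{-2nu^2/w^2}\ge e^{-Cn(1+\lambda^2)}.
\]
Now apply \eqref{eq:ratio} with $g_1\le1$.

\emph{Lower bound.}
Let $\lambda$ exceed a large constant, and work on the event of Lemma~\ref{lem:nn} with $\epsilon=c_1^2/16$.
Let $\mu$ be the average of the measures $\nu_i$ of the two nearest samples, so that $\mu\le m\nu$. Put $\Delta=|y_{(1)}-y_{(2)}|$.
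The midpoint of the two samples has squared distance $(d_1^2+d_2^2)/2-\Delta^2/4$ from $x$. In the notation of Lemma~\ref{lem:key}, this gives
\[
\gamma\ge\Delta^2/4-2\epsilon d_2^2-Cbhn,\qquad V\le\Delta^2/4+Cbhn .
\]
Since $b/h$ is small,
\begin{equation}\label{eq:gV}
ch^2n\le\gamma\le V\le Ch^2n .
\end{equation}
Using \eqref{eq:local} with $\kappa_0=0$ would lose a term of order $\log m$, which is too large near the threshold. The next three steps remove this loss.

\emph{Step 1: a lower bound on the posterior relative entropy.}
Let $\phi(y)=\exp(-|y-x|^2/(2\lambda^2h^2))$.
Given the training set, the mean over $x$ of $\int\phi\,\dd\nu$ is at most $(A\sqrt{2\pi}\lambda h)^n$.
So $\int\phi\,\dd\nu\le(C\lambda)^n/m$ except with probability $e^{-n}$.

Put $\psi(\sigma)^2=\E|\xi-Y|^2/\sigma^2$ and $\psi_*=\max_{[w,h]}\psi$.
By \eqref{eq:equal}, $|\xi'|\le\psi$. Thus, on $[w,h]$, we have $|\xi-x|\le h\psi_*$ and $\E|Y-x|^2\le4h^2\psi_*^2$. Jensen's inequality gives
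\[
\KL\ge\E\log\phi(Y)-\log\int\phi\,\dd\nu\ge\log m-n\log(C\lambda)-2\psi_*^2/\lambda^2 .
\]
On the other hand, the component of the nearest sample gives
\[
\psi^2/2+\KL=F\le F_0\le\log m+Cn\lambda^2 .
\]
For $\lambda\ge4$, these two inequalities imply $\psi_*^2\le Cn\lambda^2$. Substituting this back, we get
\[
\KL\ge\kappa_0:=\log m-C_2n\log\lambda\qquad\text{on }[w,h].
\]

\emph{Step 2: the trajectory slows down.}
By \eqref{eq:gV}, $\sigma_0=2Vw/\gamma\le Cw\le h$.
Define $E_0\ge E_1\ge0$ by $E_0^2=2(F_0-\kappa_0)$ and $E_1^2=2(F(\sigma_0)-\kappa_0)$.
Then $E_0\le C\lambda\sqrt n$. By \eqref{eq:local} with $\kappa=\log m$,
\[
E_0^2-E_1^2\ge cn\lambda^2-4C_2n\log\lambda .
\]
Since $\psi^2\le2(F-\kappa_0)$ and $F$ is nonincreasing, we have $\psi\le E_0$ on $[w,\sigma_0]$ and $\psi\le E_1$ on $[\sigma_0,h]$. Therefore
\[
|\xi(h)-x|/h\le E_1+E_0\sigma_0/h\le E_1+C\sqrt n .
\]

\emph{Step 3: the remaining flow.}
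Let $\tilde\xi$ be the trajectory with $\tilde\xi(h)=x$.
Then $\tilde z=\lim\tilde\xi/\sigma$ is the inverted noise of $x$ for the generation density $\tilde p=\nu*g_h$.
Since $mh^n=1$, the component of the nearest sample gives $\tilde p(x)\ge C_3^{-n}$.
On the set where this inequality holds, the density of $\real$ is at most $(AC_3)^n\tilde p$. Under $\tilde p$, the noise $\tilde z$ is standard Gaussian.
Given the training set, we thus have
\[
\real\big(\tilde p(x)\ge C_3^{-n},\ |\tilde z|^2>C_4n\big)\le(AC_3)^n\,\Prob(\chi_n^2>C_4n)\le e^{-n}
\]
for a large constant $C_4$. Outside this event, Lemma~\ref{lem:equal}(b) gives
\[
|z|\le|\tilde z|+|\xi(h)-x|/h\le E_1+C\sqrt n,\qquad\text{so}\qquad |z|^2\le E_1^2+Cn\lambda .
\]
By \eqref{eq:loss} and the identity $n\log w+\log m=-n\log\lambda$,
\[
n\log\Eb(x)=n\log w+\kappa_0+\tfrac12(E_0^2-|z|^2)\ge cn\lambda^2-Cn\lambda .
\]
This proves the lower bound for large $\lambda$.

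\emph{The equivalence.}
The mean of $\cP_M$ over training sets is $\Prob(\Eb(x)>M)$.
If $\lambda\to\infty$, the lower bound makes this tend to one for every $M$.
If $\lambda$ is bounded along a subsequence, the upper bound makes it tend to zero along that subsequence for some fixed $M$. \qed

\subsection{Examples showing sharpness}\label{app:examples}

\myparagraph{The square in Theorem~\ref{thm:gap}.}
Fix $u\in(0,1)$. Take three atoms of equal weight and width $w\to0$ at $\sqrt n$ times the points $(0,0)$ and $(u,\pm1)$, and let $x=\sqrt n\,(1,0)$, with all other coordinates zero.
Then $r=0$, $\kappa=\log3$, $R^2=n$ and $\Gamma=(2u-u^2)n$.
Put $\beta=(1+u^2)/(2u)$.
The solution of \eqref{eq:limit} stays on the first axis. Its coordinate is $\sqrt{1+\tau}$ until it reaches $\beta$.
Afterward the two outer atoms are active, and the coordinate is $u+(\beta-u)\sqrt{1+\tau}/\beta$.
Since $(\beta-u)^2=\beta^2-1$, formula \eqref{eq:I} gives $\mathcal I=2u^2/(1+u^2)^2$.
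The lower bound from Theorem~\ref{thm:gap} is $u^2(2-u)^2/2$. The ratio of the two tends to one as $u\to0$.

\myparagraph{The condition $m\ge3$.}
Under Assumptions~\ref{as:real} and~\ref{as:gen}, take $m=2$, equal weights, $b\to0$, $w\to0$ and $(\omega_1,\omega_2)=(1,0)$, with $\real$ uniform.
By \eqref{eq:ortho}, the limiting configuration is, up to scale, an orthonormal triple $(x^*,y_1^*,y_2^*)=(e_0,e_1,e_2)$.
The first ray of the test ends at $\tau=3$ and $\zeta=2e_0-e_1$.
There $\ip{\zeta-e_2}{e_1-e_2}=0$, so the test returns stable, and $w^2\log\Eb(x)\to0$ in probability.
Thus Theorem~\ref{thm:main}(i) fails for $m=2$.
The convexity gap in this example has order $n$, so the gap alone cannot decide instability for unequal widths.

\end{document}
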